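\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large On the best constant in Hoeffding's inequality in the exponential type Orlicz spaces $L_{\psi_p}$, $p>2$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $p>2$ and $q=p/(p-1)$. We find the best constant in the inequality $\|\sum X_k\|_{\psi_p}\le C_p(\sum a_k^q)^{1/q}$ for real martingale differences $X_k$ with $|X_k|\le a_k$. It is attained by a finite sum of independent signs with equal coefficients. The number of signs equals three for every $p\ge4$, and it is asymptotic to $3/(p-2)$ as $p$ decreases to $2$. The same method gives the best constants in the $\ell_q$--$L_r$ Khintchine inequality for $1<q<2$ and $r\ge3$.
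\end{abstract}

\section{Introduction}
The Orlicz space $L_{\psi_p}$, where $\psi_p(x)=\exp(|x|^p)-1$, carries the Luxemburg norm
$$
\|X\|_{\psi_p}:=\inf\big\{K>0:\;\E\exp(|X/K|^p)\le2\big\}.
$$
Zajkowski \cite{Zaj} proved that on the subspace $L^0_{\psi_p}$ of centered variables this norm is equivalent to a norm $\tau_{\varphi_p}$ defined through moment generating functions. (For $p=2$ the sharp constants of equivalence are due to Leskel\"a and Zhukov \cite{LZ}.) His application is a complement to Hoeffding's inequality for $p>2$. It rests on the triangle inequality $\tau_{\varphi_p}(\sum X_k)\le\sum a_k$ for centered $X_k$ with $|X_k|\le a_k$. We ask how far the resulting estimate of $\|\sum X_k\|_{\psi_p}$ can be improved when the summands are independent or, more generally, are martingale differences.

Let $q=p/(p-1)$, and let $C_p$ be the least constant such that
\begin{equation}\label{hoeff}
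\Big\|\sum_{k=1}^NX_k\Big\|_{\psi_p}\le C_p\Big(\sum_{k=1}^Na_k^q\Big)^{1/q}
\end{equation}
for all $N$, all numbers $a_k\ge0$ and all real martingale differences with $|X_k|\le a_k$. It is classical that $C_p$ is finite for $p\ge2$ and that $q$ cannot be replaced by a larger exponent. For $p>2$ one may even use the weak $\ell_q$-norm, with another constant; see Rodin and Semyonov \cite{RS}, Pisier \cite{Pis} and \cite[Ch.~1 and 4]{LT}.

Let us recall what is known about the value of $C_p$. The equality $C_2=\sqrt{8/3}$ goes back to Pe\v{s}kir \cite{Pes}, who treated independent symmetric summands. Dirksen \cite{Dir} found its analogue for vectors uniformly distributed on spheres, and Karagulyan \cite{Kar} extended it to martingales with predictable bounds. These results use the fact that one Gaussian law is extremal for all even moments at once. For $p>2$, interpolation of the moments between $\ell_2$ and $\ell_1$ gives $C_p\le(8/3)^{1/p}$. However, Gaussian variables do not belong to $L_{\psi_p}$, and to our knowledge $C_p$ has not been determined for any $p>2$.

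Let $\eps_1,\eps_2,\dots$ be independent symmetric signs and let $R_n=\eps_1+\dots+\eps_n$. In the main Theorem \ref{main} we prove that
$$
C_p=\max_{n\ge1}\;n^{-1/q}\|R_n\|_{\psi_p}\qquad\text{for every }p>2,
$$
and that the nonzero coefficients of every extremal Rademacher sum have the same modulus. In Theorem \ref{number} we show that the maximizing $n$ is asymptotic to $3/(p-2)$ as $p\downarrow2$, so that it changes infinitely many times, and that it equals $3$ for all $p\ge4$. Thus
$$
C_p=\lambda^{-1/p}\quad(p\ge4),\qquad\text{where}\quad e^{3\lambda}+3e^{3^{1-p}\lambda}=8.
$$
In particular, $C_p^p\to3/\ln5$ as $p\to\infty$.

On the way we prove (Theorem \ref{flat}) that if $1<q<2$, $F$ is even, and $F$ and $F''$ are convex, then $\E F(\sum a_k\eps_k)$ attains its maximum on the unit sphere of $\ell_q^N$ at a vector whose nonzero coordinates are equal. For $q=2$ such results are due to Whittle \cite{Whi}, Eaton \cite{Eat} and Komorowski \cite{Kom}, from whom we take the idea of varying two coefficients at a time. In their case it always pays to equalize two coefficients. This is false for $q<2$. We show instead that, at a critical point, it pays to merge two unequal coefficients into one. For $2<p<3$ the second derivative of $\psi_p$ is not convex, an obstacle familiar from the Khintchine inequality (see Haagerup \cite{Haa} and \cite[Sec.~5]{Kar}). In this range we prove that the gain from merging exceeds the possible loss.

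\section{Extremal sums in $L^0_{\psi_p}$-spaces}
Throughout, $1<q<2$. We write $S_\ba=\sum_{k=1}^Na_k\eps_k$ for $\ba\in\mathbb{R}^N$, and $T_n=n^{-1/q}R_n$. We begin with some notation for a pair of coefficients.

\begin{defn}\label{notation}
Let $a>b>0$ and $a^q+b^q=1$. Put
$$
u=a+b,\quad v=a-b,\quad t=u-1,\quad w=1-t,\quad\Pi=(1-a)(1-b).
$$
For a continuous function $g$ let $A_sg(c)=\frac1{2s}\int_{c-s}^{c+s}g(x)\,dx$ and
\begin{align*}
I(g)&=\int_0^t2s\big[A_tg(1)-A_sg(1)\big]ds=\int_{-t}^tg(1+x)\Big(|x|-\frac t2\Big)dx,\\
J(g)&=\frac{tw}2\big[A_wg(0)-A_vg(0)\big]+\int_v^wx\big[A_xg(0)-A_vg(0)\big]dx.
\end{align*}
\end{defn}

\begin{rem}\label{convex}
Since $a+b>1$ and $2\Pi-t^2=1-a^2-b^2>0$, we have
\begin{equation}\label{elem}
0<t<\sqrt2-1,\qquad0<v<w,\qquad w^2-v^2=4\Pi,\qquad t^2<2\Pi.
\end{equation}
If $g$ is convex, then $A_sg(c)$ is nondecreasing in $s$, and so $I(g)\ge0$ and $J(g)\ge0$.
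\end{rem}

The next lemma compares a maximizing vector with the vector obtained by merging two of its coordinates.

\begin{lem}\label{merge}
Let $F$ be an even convex $C^2$-function. Suppose that $\ba$ maximizes $\E F(S_\ba)$ on the unit sphere of $\ell_q^N$ and that $a_1>a_2>0$. Put $\rho=(a_1^q+a_2^q)^{1/q}$, $a=a_1/\rho$, $b=a_2/\rho$ and
$$
S'=\sum_{k=3}^Na_k\eps_k,\qquad G(x)=\E F(\rho x+S'),\qquad\mu=\E S_\ba F'(S_\ba).
$$
Then, in the notation of Definition \ref{notation},
\begin{equation}\label{nec}
I(G'')+J(G'')+\mu\rho^q\,\Pi\,\frac{(q-1)(2-q)}2\Big(\frac{2+t}3\Big)^{q-3}\le0.
\end{equation}
\end{lem}
\begin{proof}
The function $G$ is even and $\E F(S_\ba)=\frac12[G(u)+G(v)]$. The vector $(\rho,0,a_3,\dots,a_N)$ also lies on the sphere, so
$$
M:=2G(1)-G(u)-G(v)\le0.
$$
By the Lagrange rule, $\E\eps_kF'(S_\ba)$ is proportional to $|a_k|^{q-1}\operatorname{sgn}a_k$. Multiplying by $a_k$ and summing, we see that the factor is $\mu\ge0$. With $\nu=\mu\rho^q$, the cases $k=1,2$ read
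\begin{equation}\label{lagr}
G'(u)+G'(v)=2\nu a^{q-1},\qquad G'(u)-G'(v)=2\nu b^{q-1}.
\end{equation}

Let $K(x)=|x-1|-t/2$. Then $\int_w^uK=0$ and $\int_v^wK=(1-a)(1-v)$. We compute
$$
Q=\int_v^u\Big(G''(x)-\frac{G'(v)}v\Big)K(x)\,dx
$$
in two ways. The integral over $[w,u]$ equals $I(G'')$. Since $A_xG''(0)=G'(x)/x$, the first factor has the primitive $x[A_xG''(0)-A_vG''(0)]$, and integration by parts shows that the integral over $[v,w]$ equals $J(G'')$. Thus $Q=I(G'')+J(G'')$. On the other hand, integrating $G''K$ by parts, we get
$$
Q=M+\frac t2\big[G'(u)+G'(v)\big]-\frac{(1-v)(1-b)}v\,G'(v).
$$
Now insert (\ref{lagr}) and use $a^q+b^q=1$ together with
$$
(1-v)(1-b)=1-a+bv,\qquad(1-v)(1-b)-tv=1-b-av.
$$
This gives
$$
M-Q=\nu\,\frac{(1-b)a^{q-1}-(1-a)b^{q-1}-(a-b)}{a-b}=-\nu\,\Pi\,f[b,a,1],
$$
where $f[b,a,1]$ is the second divided difference of $f(x)=x^{q-1}$. By the Hermite--Genocchi formula, $f[b,a,1]=\frac12\E f''(U)$, where $U$ is a convex combination of $b,a,1$ with weights uniformly distributed on the simplex. We have $\E U=(2+t)/3$, and $-f''(x)=(q-1)(2-q)x^{q-3}$ is convex. Jensen's inequality and $M\le0$ yield (\ref{nec}).
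\end{proof}

\begin{thm}\label{flat}
Let $1<q<2$, and let $F$ be an even $C^2$-function such that $F$ and $F''$ are convex. Then for every $N$
$$
\max\big\{\E F(S_\ba):\;\ba\in\mathbb{R}^N,\ \|\ba\|_q=1\big\}=\max_{1\le n\le N}\E F(T_n).
$$
If the maximum exceeds $F(0)$, then the nonzero coordinates of every maximizing vector have the same modulus.
\end{thm}
\begin{proof}
Since $F\ge F(0)$, we may assume that the maximum exceeds $F(0)$. Let $\ba$ be a maximizing vector. The inequality $xF'(x)\ge F(x)-F(0)$ gives $\mu>0$. If two nonzero coordinates had different moduli, then after changing signs and order we would have $a_1>a_2>0$. The function $G''$ of Lemma \ref{merge} is convex, so (\ref{nec}) would contradict Remark \ref{convex}.
\end{proof}

The following two lemmas are needed only for $2<p<3$. In both of them
$$
0<\eta<1,\qquad h(x)=|x|^\eta,\qquad\kappa=\frac{\eta(1-\eta)}{1+\eta},\qquad\Theta(r)=\frac{r(4-r)}6.
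$$

\begin{lem}\label{means}
For $0<s<x$ and all real $c$,
$$
A_sh(c)-A_xh(c)\le\kappa x^\eta\,\Theta\big(\sqrt{1-s^2/x^2}\big).
$$
\end{lem}
\begin{proof}
By homogeneity and symmetry we may take $x=1$ and $c\ge0$. Let
$$
\sigma(z)=\frac{(1+z)^\eta-(1-z)^\eta}{2z}=\eta+\sum_{k\ge1}\binom{\eta}{2k+1}z^{2k}\qquad(0<z\le1).
$$
For $k\ge1$ we have
$$
0<\binom{\eta}{2k+1}\le\frac{\eta(1-\eta)}{2k+1}\le\frac23\,\eta(1-\eta)\binom{2k}k4^{-k},
$$
because $(2k+1)\binom{2k}k4^{-k}$ is increasing and equals $3/2$ for $k=1$. Hence $\sigma$ is increasing and, with $r=\sqrt{1-s^2}$,
\begin{equation}\label{sigma}
\eta\le\sigma(s)\le\eta+\frac23\,\eta(1-\eta)\Big(\frac1r-1\Big).
\end{equation}

The derivative of $A_sh$ at $c$ equals $cs^{\eta-2}\sigma(c/s)$ for $c\le s$ and $c^{\eta-1}\sigma(s/c)$ for $c\ge s$. The same formulas hold for $s=1$. Therefore $A_sh-A_1h$ increases on $[0,s]$ and decreases on $[1,\infty)$, and we may assume that $s\le c\le1$. On this interval the derivatives of $A_sh$ and of $A_1h$ are both at least $\eta c$. Consequently
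\begin{align*}
A_sh(c)-A_1h(c)&\le\Big[A_sh(1)-\frac\eta2\Big]-\Big[A_1h(s)-\frac\eta2s^2\Big]\\
&=(1-s^2)\Big[\frac{\sigma(s)}{1+\eta}-\frac\eta2\Big].
\end{align*}
By (\ref{sigma}), this is at most $\kappa r^2[\frac12+\frac23(\frac1r-1)]=\kappa\Theta(r)$.
\end{proof}

\begin{lem}\label{loss}
Let $c\ge0$ and $g_c(x)=\frac12[h(x-c)+h(x+c)]$. In the notation of Definition \ref{notation},
$$
I(g_c)+J(g_c)\ge-\frac{13}6\,\kappa\,\Pi\Big(\frac{5-4t}6\Big)^\eta.
$$
\end{lem}
\begin{proof}
Lemma \ref{means} gives
$$
I(h(\cdot-c))\ge-\kappa t^{2+\eta}\int_0^12r\,\Theta(r)\,dr=-\frac{13}{36}\,\kappa t^{2+\eta}.
$$
The function $h(x+c)+\kappa w^{\eta-2}(x-1)^2$ is convex on $[1-t,1+t]$, and the value of $I$ at $(x-1)^2$ is $t^4/6$. Since $t^2/w^2<1/2$ by (\ref{elem}), we get $I(h(\cdot+c))\ge-\kappa t^2w^\eta/12$. As $t^2<2\Pi$, it follows that
$$
I(g_c)\ge-\kappa\Pi\Big(\frac{13}{36}t^\eta+\frac1{12}w^\eta\Big).
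$$

Next, $A_xg_c(0)=A_xh(c)$. Put $r=\sqrt{1-v^2/w^2}=2\sqrt\Pi/w$. Then $tw/2\le\sqrt2\,\Pi/r$ and $\int_v^wx\,dx=2\Pi$. Using Lemma \ref{means} and the monotonicity of $\Theta$ on $[0,1]$, we obtain
$$
-J(g_c)\le\kappa\Pi w^\eta\,\Theta(r)\Big(\frac{\sqrt2}r+2\Big)
=\kappa\Pi w^\eta\,\frac{(4-r)(\sqrt2+2r)}6.
$$
The last fraction increases on $[0,1]$, so it is at most $1+1/\sqrt2$. Finally, $\frac1{12}+1+\frac1{\sqrt2}<\frac{65}{36}$, and by concavity
$$
\frac{13}{36}\big(t^\eta+5w^\eta\big)\le\frac{13}6\Big(\frac{t+5w}6\Big)^\eta=\frac{13}6\Big(\frac{5-4t}6\Big)^\eta.
$$
Adding the two estimates completes the proof.
\end{proof}

Let us now turn to sums with equal coefficients.

\begin{defn}
For $p\ge2$ and $\lambda>0$ let
$$
Z_n(p,\lambda)=\E\exp\big(\lambda n|R_n/n|^p\big)=2^{-n}\sum_{k=0}^n\binom nk\exp\big(\lambda n|1-2k/n|^p\big).
$$
We denote by $\lambda_n(p)$ the solution $\lambda$ of the equation $Z_n(p,\lambda)=2$.
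\end{defn}

For $q=p/(p-1)$ we have $\|T_n\|_{\psi_p}=\lambda_n(p)^{-1/p}$. Since $|R_n/n|\le1$, the function $\lambda_n(p)$ is nondecreasing in $p$. For $n=3$ and $n=4$ the defining equations are, respectively,
\begin{equation}\label{three}
e^{3\lambda}+3e^{3\lambda3^{-p}}=8\qquad\text{and}\qquad e^{4\lambda}+4e^{4\lambda2^{-p}}=13.
\end{equation}

\begin{lem}\label{apriori}
Let $p>2$. Then $\lambda_3(p)<\frac13\ln5<0.537$, and $\lambda_6(p)<0.49$ if $p\le5/2$. Moreover, the infimum of $\lambda_n(p)$ over $n$ is attained.
\end{lem}
\begin{proof}
The first bound follows from (\ref{three}). The second follows from
$$
32\,Z_6(5/2,\,0.49)>18.9+6\cdot2.9+15\cdot1.2+10>64.
$$
Chernoff's bound gives $\mathbb{P}(|R_n|\ge nx)\le2\exp(-n(x^2/2+x^4/12))$ for $0\le x\le1$, and $x^2/2+x^4/12\ge\frac7{12}x^{16/7}$ by the inequality of means. Hence $\mathbb{P}(n|R_n/n|^p\ge y)\le2e^{-\gamma y}$, where $\gamma=1/2$ for $p\le5/2$ and $\gamma=7/12$ for $p>5/2$. Since $n|R_n/n|^p\to0$ in probability, $Z_n(p,\lambda)\to1$ for every $\lambda<\gamma$. Thus $\liminf_n\lambda_n(p)\ge\gamma>\min\{\lambda_3(p),\lambda_6(p)\}$.
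\end{proof}

\begin{thm}\label{main}
Let $p>2$ and $q=p/(p-1)$. The best constant in \eqref{hoeff} is
$$
C_p=\max_{n\ge1}\|T_n\|_{\psi_p}=\Big(\min_{n\ge1}\lambda_n(p)\Big)^{-1/p}.
$$
A nonzero vector $\ba\in\mathbb{R}^N$ satisfies $\|S_\ba\|_{\psi_p}=C_p\|\ba\|_q$ if and only if its nonzero coordinates have the same modulus and their number $n$ minimizes $\lambda_n(p)$.
\end{thm}
\begin{proof}
We first use the convexity argument of Hoeffding \cite{Hoe} and Azuma \cite{Azu}. If $\E X=0$ and $|X|\le a$, then $\E\Phi(X)\le\frac12[\Phi(a)+\Phi(-a)]$ for every convex $\Phi$. Applying this conditionally to $X_N,X_{N-1},\dots,X_1$, we get $\E\Phi(\sum X_k)\le\E\Phi(S_\ba)$. So it suffices to consider the sums $S_\ba$. By appending zeros we may assume that $N\ge6$.

Let $\ba$ maximize $\|S_\ba\|_{\psi_p}$ on the unit sphere of $\ell_q^N$. In view of Lemma \ref{apriori}, both assertions will follow once we show that the nonzero coordinates of $\ba$ have the same modulus. Put
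$$
S=S_\ba,\qquad\lambda=\|S\|_{\psi_p}^{-p},\qquad F(x)=\exp(\lambda|x|^p).
$$
Then $\ba$ maximizes $\E F(S_\ba)$ on the sphere, the maximum equals $2$, and
\begin{equation}\label{lam}
\lambda\le\min\{\lambda_3(p),\lambda_6(p)\}.
\end{equation}
We have
$$
F''(x)=\sum_{j\ge1}\frac{\lambda^j}{j!}\,jp(jp-1)|x|^{jp-2}.
$$
If $p\ge3$, every term is convex, and Theorem \ref{flat} applies.

From now on let $p=2+\eta$ with $0<\eta<1$. Suppose, contrary to our claim, that $a_1>a_2>0$ after a change of signs and order. Only the first term of $F''$ fails to be convex. As $S'$ is symmetric, the function $G$ of Lemma \ref{merge} satisfies
$$
G''=\lambda p(1+\eta)\rho^p\,\E g_{|S'|/\rho}+\text{a convex function}.
$$
By Remark \ref{convex} and Lemma \ref{loss},
$$
I(G'')+J(G'')\ge-\frac{13}6\,\lambda p\,\eta(1-\eta)\rho^p\,\Pi\,y^\eta,\qquad y:=\frac{5-4t}6.
$$
Put $z=(2+t)/3$ and $B=\E|S|^pe^{\lambda|S|^p}$, so that $\mu=\lambda pB$. We have $\rho^p\le\rho^q$ and $(q-1)(2-q)=\eta/(1+\eta)^2$. Hence (\ref{nec}) gives
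\begin{equation}\label{upper}
B\le\frac{13}3(1-\eta)(1+\eta)^2z^{3-q}y^\eta.
\end{equation}

We now bound $B$ from below. Riesz--Thorin interpolation between the estimates $\|S_\ba\|_{L_2}\le\|\ba\|_2$ and $\|S_\ba\|_{L_\infty}\le\|\ba\|_1$ shows that $\E|S|^p\le1$. Therefore, by H\"older's inequality,
\begin{equation}\label{lower}
\frac1\lambda=\frac{\E F(S)-1}\lambda=\int_0^1\E|S|^pe^{s\lambda|S|^p}ds\le\int_0^1B^s\,ds=\frac{B-1}{\ln B}.
\end{equation}
The right-hand side increases with $B$. It remains to see that (\ref{lam}), (\ref{upper}) and (\ref{lower}) are incompatible. Observe that $0<y<1$ and $z<z_0:=(1+\sqrt2)/3<1$. Moreover, $2z+y=13/6$, so $z^2y\le(13/18)^3$.

If $\eta\ge1/2$, then $(1-\eta)(1+\eta)^2\le9/8$ and $z^{3-q}y^\eta\le zy^{1/2}$. Thus
$$
B\le\frac{39}8\Big(\frac{13}{18}\Big)^{3/2}<3.
$$
By (\ref{lower}), $\lambda>\frac12\ln3>0.549$, which contradicts (\ref{lam}) and Lemma \ref{apriori}.

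If $\eta<1/2$, then $3-q=1+\eta/(1+\eta)\ge1+2\eta/3$. Since $z_0^{-4/3}(13/18)^3<0.51<e^{-2/3}$, we obtain
$$
z^{3-q}y^\eta\le z^{1-4\eta/3}(z^2y)^\eta\le z_0e^{-2\eta/3}.
$$
Also $(1-\eta)(1+\eta)^2=(1+\eta)(1-\eta^2)\le e^{\eta-\eta^2}$. Thus
$$
B\le\frac{13}3z_0e^{\eta/3-\eta^2}\le\frac{13}3z_0e^{1/36}<3.6.
$$
By (\ref{lower}), $\lambda>(\ln3.6)/2.6>0.492$, which again contradicts (\ref{lam}) and Lemma \ref{apriori}.
\end{proof}

The next theorem describes the number of summands in an extremal sum.

\begin{thm}\label{number}
For $p>2$ let $n(p)$ be any integer that minimizes $\lambda_n(p)$.\\
1. If $p\ge4$, then $n(p)=3$.\\
2. We have $(p-2)\,n(p)\to3$ as $p\downarrow2$.
\end{thm}
\begin{proof}
Let $\xi$ be a standard Gaussian variable. The identity $e^{x^2/2}=\E e^{x\xi}$ gives, for $0<\lambda<1/2$,
\begin{equation}\label{gauss}
Z_n(2,\lambda)=\E\cosh^n\big(\xi\sqrt{2\lambda/n}\big)<\E e^{\lambda\xi^2}=(1-2\lambda)^{-1/2}.
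\end{equation}

1. Put $\lambda=0.537$, so that $\lambda_3(p)<\lambda$. The numbers $\lambda_1(p)=\ln2$ and $\lambda_2(p)=\frac12\ln3$ exceed $\lambda$. To exclude $n\ge5$, it suffices to check that $Z_n(4,\lambda)<2$. On $[-1,1]$ we have $x^4\le\max\{x^2/2,\,(5|x|-3)/2\}$; for $|x|\ge1/\sqrt2$ this follows by convexity from the values at the endpoints. Hence, by (\ref{gauss}),
$$
Z_n(4,\lambda)\le(1-\lambda)^{-1/2}+2\big(e^{-3\lambda/2}\cosh(5\lambda/2)\big)^n<1.47+2\cdot0.914^n,
$$
which is less than $2$ for $n\ge15$. For the remaining $n$, evaluation of the defining sum gives the following upper bounds for $Z_n(4,\lambda)$.
$$
\begin{array}{c|cccccccccc}
n&5&6&7&8&9&10&11&12&13&14\\ \hline
&1.99&1.94&1.89&1.83&1.77&1.71&1.65&1.60&1.55&1.50
\end{array}
$$

It remains to exclude $n=4$. For $p=4$, the left-hand sides in (\ref{three}) at the point $0.5328$ equal $8.004\ldots$ and $12.994\ldots$, so $\lambda_3(4)<\lambda_4(4)$. Put $x_3=1/3$ and $x_4=1/2$. Differentiating (\ref{three}) in $p$, we get
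$$
(\ln\lambda_n)'=\frac{nx_n^p\ln(1/x_n)\,e^{n\lambda_nx_n^p}}{e^{n\lambda_n}+nx_n^p\,e^{n\lambda_nx_n^p}}\qquad(n=3,4).
$$
For $n=4$ the denominator is less than $13$, so $(\ln\lambda_4)'>2^{-p}/5$. For $n=3$ and $p\ge4$ we have $e^{3\lambda_33^{-p}}<5^{1/81}<1.03$, hence $e^{3\lambda_3}>4.9$ and $(\ln\lambda_3)'<3^{-p}<2^{-p}/5$. Thus $\lambda_3(p)<\lambda_4(p)$ for all $p\ge4$.

2. Put $\eta=p-2$ and $W_n=R_n/\sqrt n$. Then
$$
n|R_n/n|^p=n^{-\eta/2}|W_n|^p\le W_n^2,
$$
so (\ref{gauss}) provides the uniform integrability needed below. If $n\to\infty$, $\eta\to0$ and $n^{-\eta/2}\to\theta$, then the central limit theorem gives $Z_n(p,\lambda)\to(1-2\theta\lambda)^{-1/2}$ for $\lambda<1/2$. Hence $\lambda_n(p)\to3/8$ if $\theta=1$, and $\liminf\lambda_n(p)>3/8$ if $\theta<1$. For fixed $n$ we have $\lambda_n(p)\ge\lambda_n(2)>3/8$. Comparing with $n=\lceil3/\eta\rceil$, we conclude that $n=n(p)$ satisfies
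\begin{equation}\label{regime}
n\to\infty\quad\text{and}\quad\eta\ln n\to0\qquad\text{as }\eta\to0.
\end{equation}

Consider any $n$ satisfying (\ref{regime}). The difference $x^2/2-\ln\cosh x$ lies between $0$ and $x^4/12$ and is asymptotic to $x^4/12$ at zero. By (\ref{gauss}) and dominated convergence,
$$
n\big[(1-2\lambda_n(2))^{-1/2}-2\big]\to\frac13\Big(\frac38\Big)^2\E\xi^4e^{3\xi^2/8}=\frac92.
$$
Therefore $\ln\lambda_n(2)=\ln\frac38+\frac3{2n}+o(\frac1n)$. For $2\le s\le p$, implicit differentiation gives
$$
\frac d{ds}\ln\lambda_n(s)=\frac{\ln n}2-\frac{\E\,|W_n|^se^Y\ln|W_n|}{\E\,|W_n|^se^Y},\qquad Y=\lambda_n(s)\,n^{1-s/2}|W_n|^s.
$$
Uniformly in $s\in[2,p]$ we have $\lambda_n(s)\to3/8$ and $n^{1-s/2}\to1$. So the quotient tends uniformly to the constant $c_0=\E(\xi^2e^{3\xi^2/8}\ln|\xi|)/\E(\xi^2e^{3\xi^2/8})$. Integrating over $[2,p]$ and writing $m=\eta n$, we obtain
$$
\ln\lambda_n(p)=\ln\frac38-\frac\eta2\ln\eta-c_0\eta+\frac\eta2\Big(\frac{3+o(1)}m+\ln m+o(1)\Big).
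$$
The first three terms do not depend on $n$. The function $3/m+\ln m$ tends to infinity at $0$ and at $\infty$, and its only minimum is at $m=3$. Comparison of $n(p)$ with $\lceil3/\eta\rceil$ now shows that $\eta\,n(p)\to3$.
\end{proof}

\begin{rem}
For $p=4$ we get $C_4\approx1.171$, whereas interpolation gives $(8/3)^{1/4}\approx1.278$. The number $4$ in part 1 cannot be replaced by $3.9$, because (\ref{three}) yields $\lambda_4(3.9)<0.5319<\lambda_3(3.9)$. For $2<p<4$ the constant is given by Theorem \ref{main}, but we do not have a closed formula for $n(p)$.
\end{rem}

We close with an application of Theorem \ref{flat} to the Lebesgue norms.

\begin{exa}
Let $1<q<2$ and $r\ge3$. The function $F(x)=|x|^r$ satisfies the assumptions of Theorem \ref{flat}. Together with the first step in the proof of Theorem \ref{main}, this shows that real martingale differences with $|X_k|\le a_k$ satisfy
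$$
\Big\|\sum_{k=1}^NX_k\Big\|_{L_r}\le\Big(\max_{1\le n\le N}n^{-1/q}\|R_n\|_{L_r}\Big)\Big(\sum_{k=1}^Na_k^q\Big)^{1/q}.
$$
For every $N$ the constant is attained by a Rademacher sum. Since $\|R_n\|_{L_r}=O(\sqrt n)$, it does not depend on $N$ once $N$ is large enough. For instance, $\E R_n^4=3n^2-2n$, so for $r=4$, $q=3/2$ and $N\ge2$ the maximum occurs at $n=2$, and the best constant is $2^{1/12}$.
\end{exa}

\end{document}
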